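# Is the Slepian–Wolf Sum Rate Ever Necessary for Distributed Parameter Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separate terminals observe the components of a finite-alphabet i.i.d. source and send rate-limited messages to a fusion center, which estimates a parameter of the joint distribution. For binary symmetric sources and an $M$-ary analogue, El Gamal and Lai showed that rates above $H(X|Y)$ and $H(Y|X)$ give the centralized performance, with no constraint on their sum. We show that the same is true for every regular parametric family. One explicit pair of encoders serves all families. For any number of terminals, the Slepian–Wolf constraint on the total rate can likewise be deleted. For positive distributions satisfying a generic condition, the remaining constraints form the exact rate region, and the saving in sum rate equals the secret key capacity of the source. The key idea is to discard the order of short blocks, realign most of them at the fusion center, and cancel the bias caused by the rest.

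## I. Introduction

When different variables of a data set are stored at different places, their dependence can be learned only through communication. A basic problem is to find how much communication makes inference as accurate as it would be with all the data in one place.

We study this problem for parameter estimation. Terminals $A$ and $B$ observe $X^n$ and $Y^n$, drawn i.i.d. from a probability mass function (PMF) $P_\theta$, and each sends one message to a fusion center. At rates inside the Slepian–Wolf region [3], universal codes [4] deliver both sequences, so no accuracy is lost.

Zia, Reilly and Shirani [5] argued that these rates are also necessary, and the estimator of Han and Amari [6] gave no counterexample. El Gamal and Lai [1] found one. For symmetric sources, the modulo sum of $X^n$ and $Y^n$ is a sufficient statistic, and a universal Körner–Marton code [7] computes it at rates $H(X|Y)$ and $H(Y|X)$. Their journal paper [2] develops this method of computing a sufficient statistic. Its gain depends on the algebra of the source. For a non-symmetric binary pair the linear code uses $H(X\oplus Y)$ bits per terminal, which may be worse than Slepian–Wolf coding; see [8] for recent work on when structured codes help. Exact computation of the joint type with decoder side information is treated in [9], [10]. Sharp results on correlation estimation are known in two other regimes: unlimited samples [11] and one-bit messages [12].

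In this paper, we show that neither symmetry nor algebraic structure is needed.

1. For **every** regular family, with a scalar or vector parameter, the centralized performance is achieved whenever $R_X>H_\theta(X|Y)$ and $R_Y>H_\theta(Y|X)$ (Theorems 1 and 2). The encoders are deterministic and know neither $\theta$ nor the family.
2. For any number of terminals, the Slepian–Wolf constraints on *proper* subsets of terminals suffice (Theorem 4).
3. These rates are optimal for positive families that satisfy a generic condition on the score, including the families of [1] (Theorems 3 and 4).

The main contribution is the coding scheme. Sending $2^{\ell r}$ blocks of length $\ell$ without their order saves about $r$ bits per sample at *each* terminal, as in source coding for multisets [14]. Shirani, Garg and Erkip [15] showed that most entries of two such lists can be matched if $r<I(X;Y)$, whereas matching all entries has a different threshold [16]. Matching most entries is not enough for estimation, because the fraction of mistakes can be far above $n^{-1/2}$. We control their variance with a maximum-weight matching and remove their mean by two-phase sampling [19]. Estimation from unpaired data has also been studied under the name of broken samples [17], [18].

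Section II formulates the problem. Section III treats two terminals, and Section IV gives two extensions. Section V compares rates numerically, and Section VI concludes.

## II. Problem Formulation

Let $W=(X,Y)$ take values in the finite set $\mathcal W=\mathcal X\times\mathcal Y$, and put $q=|\mathcal W|$. The samples $W_1,\dots,W_n$ are i.i.d. with PMF $P_\theta$, where $\theta$ lies in a bounded open set $\Theta\subset\mathbb R^d$. The score is $s_\theta=\nabla_\theta\ln P_\theta$, set to zero off the support. The Fisher information is $J(\theta)=\mathbb E_\theta[s_\theta s_\theta^T]$. Throughout, the family is *regular*:

- all $P_\theta$ have the same support;
- $\theta\mapsto P_\theta$ is twice continuously differentiable and one-to-one, with a continuous inverse;
- $J(\theta)$ is nonsingular.

A scheme consists, for each $n$, of messages $M_1=g_1(X^n)$ and $M_2=g_2(Y^n)$ and an estimator $\hat\theta=\psi(M_1,M_2)$. It has rates $(R_X,R_Y)$ if
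$$\limsup_{n}\tfrac1n\log\|g_1\|\le R_X,\qquad \limsup_{n}\tfrac1n\log\|g_2\|\le R_Y,$$
where $\|g_i\|$ is the size of the range and $\log$ has base 2. The scheme is *efficient at $\theta$* if
$$\mathbb E_\theta[\hat\theta]\to\theta,\qquad n\,\mathrm{Cov}_\theta[\hat\theta]\to J(\theta)^{-1}.$$
For $d=1$ this is the criterion of [1]: asymptotic unbiasedness with the centralized variance index. Let $\mathcal R(\theta)$ be the closure of the set of rate pairs at which a single scheme is efficient throughout some neighborhood of $\theta$.

The Slepian–Wolf region is given by
$$R_X\ge H_\theta(X|Y),\qquad R_Y\ge H_\theta(Y|X), \tag{1}$$
$$R_X+R_Y\ge H_\theta(X,Y). \tag{2}$$

We write $\pi$ for the type of $W^n$. Bold letters denote sequences of length $\ell$. The type of $\mathbf w$ is $\pi_{\mathbf w}$, and quantities such as $H(\mathbf w)$ and $I(\mathbf x;\mathbf y)$ are computed from types. We use the following standard facts [20]. There are at most $(\ell+1)^q$ types, and for every PMF $P$,
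$$P^\ell(\mathbf w)\le 2^{-\ell H(\mathbf w)},\qquad \sum_{\mathbf w}2^{-\ell H(\mathbf w)}\le(\ell+1)^q. \tag{3}$$
The first bound is an equality when $P=\pi_{\mathbf w}$. Both bounds also hold for the components of $\mathbf w$. Finally, the type of an i.i.d. block leaves a fixed neighborhood of $P$ with probability exponentially small in $\ell$.

## III. Two-Terminal Case

We first approximate the joint type, then build the estimator, and finally show that the rates cannot be lowered.

### A. Step 1: Approximating the Joint Type

**Theorem 1.** *Fix $R_X,R_Y\ge0$. There are deterministic encoders with these rates and a decoder output $\hat P\in\mathbb R^{\mathcal W}$, constructed from $n$, the alphabets and the rates alone, with the following properties.*

*(a) For all large $n$ and every PMF $P$, $\mathbb E_P[\hat P]=P$.*

*(b) If $R_X>H_P(X|Y)$ and $R_Y>H_P(Y|X)$, then*
$$n\,\mathbb E_P\|\hat P-\pi\|^2\to0. \tag{4}$$

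*Proof:*

**Framing:** Let $\ell=\lfloor(\log n)/(2q)\rfloor$ and $m=2^{q\ell}\le\sqrt n$, with $n$ large enough that $\ell\ge1$. A *block* is $\ell$ consecutive samples, and a *frame* is $m$ consecutive blocks. There are $N=\lfloor n/(m\ell)\rfloor$ frames. Both terminals send the first $N_0=\lceil N/\ell\rceil$ frames and the leftover samples uncoded. These amount to at most $n/\ell+2m\ell=o(n)$ samples, so they cost no rate.

**Encoding:** Each block has a $q\ell$-bit address within its frame. Put
$$b_X(\mathbf x)=\big\lceil \ell\,(H(\mathbf x)-R_X)^+\big\rceil\le q\ell .$$
Terminal $A$ gives a block with value $\mathbf x$ a *label*, consisting of $\mathbf x$ and the address with its last $b_X(\mathbf x)$ bits deleted. For each frame, it sends only the multiset of the $m$ labels. Terminal $B$ does the same with $b_Y(\mathbf y)=\lceil \ell(H(\mathbf y)-R_Y)^+\rceil$.

By (3), the number of possible labels at terminal $A$ is
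$$K=\sum_{\mathbf x}m\,2^{-b_X(\mathbf x)}\le m(\ell+1)^q2^{\ell R_X}.$$
The number of multisets is
$$\binom{K+m-1}{m}\le\big(e(1+K/m)\big)^m. \tag{5}$$
Thus the cost per sample is at most $R_X+O((\log \ell)/\ell)$. The same calculation applies to terminal $B$.

**Decoding:** Call each occurrence of a label in a multiset an *item*. Take one item from each terminal in the same frame, with values $\mathbf x$ and $\mathbf y$, and let $b=\max\{b_X(\mathbf x),b_Y(\mathbf y)\}$. They form a *candidate* with *content* $(\mathbf x,\mathbf y)$ if their first $q\ell-b$ address bits agree and
$$2^b-1\le 2^{\ell I(\mathbf x;\mathbf y)-\sqrt\ell}. \tag{6}$$
A *matching* is a set of candidates no two of which share an item.

For each $w\in\mathcal W$, let $F_t(w)$ be the maximum, over matchings in frame $t$, of the total number of occurrences of $w$ in the contents. The maximizing matching may depend on $w$. The vector $F_t$ is determined by the two multisets.

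Let $C_t(w)$ be the true number of occurrences of $w$ in frame $t$, and let $C_0(w)$ count the leftover samples. The decoder knows $C_0,\dots,C_{N_0}$ and outputs
$$\hat P=\frac1n\Big[C_0+\sum_{t=1}^NF_t-\frac N{N_0}\sum_{t=1}^{N_0}(F_t-C_t)\Big]. \tag{7}$$

**Variance Analysis:** This part will be reused, so we write $L=2$ for the number of terminals. The only property of the decoding rule that we use is that being a candidate depends only on the $L$ labels and the content.

Call a candidate *true* if all its items come from one block and its content is the value of that block. Otherwise call it *false*. Call a block *good* if it has a true candidate and none of its items belongs to a false candidate. Let $\beta$ be the expected fraction of blocks in a frame that are not good. Then
$$m\beta\le \mathbb E[\#\text{blocks without a true candidate}]+L\,\mathbb E[\#\text{false candidates}]. \tag{8}$$

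Fix a frame and a letter $w$, and write $D=F(w)-C(w)$. Let $D^{(j)}$ be the same quantity after block $j$ and its $L$ items are removed. It depends only on the other blocks.

The removal destroys at most $L$ candidates of any matching. It therefore lowers $F(w)$ by an amount in $[0,L\ell]$, while it lowers $C(w)$ by an amount in $[0,\ell]$. Hence $|D-D^{(j)}|\le L\ell$. If block $j$ is good, its true candidate shares no item with any other candidate. Both decreases then equal the number of occurrences of $w$ in block $j$, so $D=D^{(j)}$.

The Efron–Stein inequality [21, Thm. 3.1] states that a function $D$ of independent variables satisfies $\mathrm{Var}\,D\le\sum_j\mathbb E(D-D^{(j)})^2$ whenever $D^{(j)}$ does not depend on the $j$th variable. Therefore
$$\mathrm{Var}\,D\le L^2\ell^2m\beta .$$
The vectors $D_t=F_t-C_t$ are i.i.d., and (7) gives
$$n(\hat P-\pi)=\sum_{t=1}^ND_t-\frac N{N_0}\sum_{t=1}^{N_0}D_t .$$
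The right side has mean zero, which proves (a). Its coordinate $w$ has variance $N(N/N_0-1)\mathrm{Var}\,D\le N\ell\,\mathrm{Var}\,D$. Since $Nm\ell\le n$,
$$n\,\mathbb E\|\hat P-\pi\|^2\le qL^2\ell^2\beta. \tag{9}$$

**Error Probability Analysis:** It remains to bound $\beta$. A false candidate uses two different blocks, which are independent. For given $(\mathbf x,\mathbf y)$, exactly $m(2^b-1)$ ordered pairs of distinct addresses agree in their first $q\ell-b$ bits. By (3) and (6), the expected number of false candidates is at most
$$\sum_{\mathbf x,\mathbf y}m\,2^{\ell I(\mathbf x;\mathbf y)-\sqrt\ell}\,2^{-\ell H(\mathbf x)-\ell H(\mathbf y)}\le m(\ell+1)^q2^{-\sqrt\ell}.$$

Under the hypothesis of (b), there is $\delta>0$ such that a block satisfies
$$H(\mathbf x|\mathbf y)\le R_X-\delta,\qquad H(\mathbf y|\mathbf x)\le R_Y-\delta,$$
except with probability exponentially small in $\ell$. For such a block, both $H(\mathbf x)-R_X$ and $H(\mathbf y)-R_Y$ are at most $I(\mathbf x;\mathbf y)-\delta$. Thus either $b=0$ or $b\le\ell I(\mathbf x;\mathbf y)-\ell\delta+1$. In both cases (6) holds for large $\ell$, so the block has a true candidate.

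By (8), $\beta=O(\ell^q2^{-\sqrt\ell})$. Substituting this in (9) proves (b). $\square$

The scheme uses a number of arithmetic operations polynomial in $n$. The label alphabets have size at most $n$, and the decoder solves $q$ bipartite matching problems per frame.

### B. Step 2: Estimation

We apply the classical one-step method [22] to $\hat P$. Choose $\tau\in\Theta$ that minimizes $\|P_\tau-\hat P\|$ to within $1/n$. Let $\hat\theta$ be the projection of
$$\tau+J(\tau)^{-1}\sum_w\hat P(w)s_\tau(w) \tag{10}$$
onto a fixed closed ball containing $\Theta$.

**Theorem 2.** *For every regular family, this estimator is efficient at every $\theta$ with*
$$R_X>H_\theta(X|Y),\qquad R_Y>H_\theta(Y|X).$$
*More precisely, whenever (4) holds under $P_\theta$,*
$$n\,\mathbb E_\theta\Big\|\hat\theta-\theta-\frac1n\sum_{i=1}^nJ(\theta)^{-1}s_\theta(W_i)\Big\|^2\to0. \tag{11}$$

*Proof:* Fix $\theta$, and define
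$$\Delta=\|\hat P-P_\theta\|+\frac1n,\qquad \rho=\hat\theta-\theta-J(\theta)^{-1}\sum_w(\hat P-P_\theta)(w)s_\theta(w).$$
We have $\|P_\tau-P_\theta\|\le2\Delta$. The parametrization has a continuous inverse and an injective derivative. Hence $\|\tau-\theta\|=O(\Delta)$ when $\Delta$ is below a small constant.

In that case, the identities $\sum_wP_\tau s_\tau=0$ and $\sum_ws_\tau\nabla P_\tau^T=J(\tau)$ and Taylor's formula give
$$\begin{aligned}\sum_w\hat Ps_\tau&=\sum_w(\hat P-P_\theta)s_\tau+\sum_w(P_\theta-P_\tau)s_\tau\\&=\sum_w(\hat P-P_\theta)s_\theta+J(\tau)(\theta-\tau)+O(\Delta^2).\end{aligned}$$
Also $J(\tau)^{-1}=J(\theta)^{-1}+O(\Delta)$, and the projection is inactive. Thus $\rho=O(\Delta^2)$. For larger $\Delta$, the boundedness of $\hat\theta$ gives $\rho=O(\Delta)$. So $\|\rho\|\le c\min\{\Delta,\Delta^2\}$ always holds, with $c$ independent of $n$.

Put $\Delta_1=\|\pi-P_\theta\|$ and $\Delta_2=\|\hat P-\pi\|+1/n$. Since $\Delta\le2\max\{\Delta_1,\Delta_2\}$,
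$$\min\{\Delta,\Delta^2\}\le4\Delta_1^2+2\Delta_2 .$$
Here $\mathbb E\Delta_1^4=O(n^{-2})$, and $\mathbb E\Delta_2^2=o(1/n)$ by (4). Hence $n\mathbb E\|\rho\|^2\to0$. By (4), we may also replace $\hat P$ with $\pi$ in the sum defining $\rho$, which gives (11).

The average in (11) has mean zero and covariance $J(\theta)^{-1}/n$, so efficiency follows. $\square$

### C. Step 3: Optimality of the Rates

Call $x$ and $x'$ *equivalent at $\theta$* if $s_\theta(x,y)-s_\theta(x',y)$ does not depend on $y$. Let $\bar x$ denote the class of $x$, and define $\bar y$ symmetrically. The family is *separating at $\theta$* if all classes in both alphabets are single letters.

When both alphabets have at least two letters, the non-separating scores lie in finitely many proper linear subspaces. The family of all positive PMFs is separating. So are the families of [1], whose score takes one value when $x+y=M-1$ and a different value otherwise.

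**Theorem 3.** *Let $P_\theta$ be positive. Every pair in $\mathcal R(\theta)$ satisfies $R_X\ge H_\theta(\bar X|Y)$ and $R_Y\ge H_\theta(\bar Y|X)$. If the family is separating at $\theta$, then $\mathcal R(\theta)$ is exactly the region (1).*

The proof is a cut-set argument based on two lemmas. The first says that the messages of an efficient scheme nearly determine the score.

**Lemma 1.** *Let a scheme with message tuple $M$ be efficient on a nonempty open set $U$. Let $v\in\mathbb R^d\setminus\{0\}$, $\gamma>0$ and $\Sigma_\theta=\sum_iv^Ts_\theta(W_i)$. For infinitely many $n$, some $\theta\in U$ satisfies*
$$\mathbb E_\theta\big(\Sigma_\theta-\mathbb E_\theta[\Sigma_\theta|M]\big)^2\le n\gamma .$$

*Proof:* Suppose not. The score of $M$ in direction $v$ is $\mathbb E_\theta[\Sigma_\theta|M]$. For all large $n$, its second moment is then at most $n(v^TJ(\theta)v-\gamma)$ throughout $U$.

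Fix $\theta_0\in U$, and put $u=J(\theta_0)v$, $c=u^Tv>0$ and $\theta_t=\theta_0+tv$. The function
$$\big(u^TJ(\theta_t)^{-1}u\big)\big(v^TJ(\theta_t)v-\gamma\big)$$
equals $c(c-\gamma)$ at $t=0$. On a small closed interval around $0$, it is therefore at most $c_1^2$ for some $0<c_1<c$.

Let $\mu_n(t)=\mathbb E_{\theta_t}[u^T\hat\theta]$ and $V_n(t)=n\mathrm{Var}_{\theta_t}[u^T\hat\theta]$. The Cramér–Rao inequality gives
$$\mu_n'(t)^2\le V_n(t)\big(v^TJ(\theta_t)v-\gamma\big).$$
The functions $V_n$ are continuous and converge pointwise to $u^TJ(\theta_t)^{-1}u$. By Baire's theorem, they are uniformly bounded on some subinterval $[t_1,t_2]$ with $t_1<t_2$. Asymptotic unbiasedness and the reverse Fatou lemma now give
$$c(t_2-t_1)=\lim_n\int_{t_1}^{t_2}\mu_n'(t)\,dt\le c_1(t_2-t_1),$$
a contradiction. $\square$

For a function $\phi$ on $\mathcal Y$, define the seminorm $\|\phi\|_*^2=\min_{a\in\mathbb R}\sum_y(\phi(y)-a)^2$. The next lemma reads off a letter of $X^n$ by varying one letter of $Y^n$. This idea comes from the work on exact computation [9], [10]; here it is applied in mean square.

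**Lemma 2.** *Let $(X_i,Y_i)$ be i.i.d. with $P(y|x)\ge p>0$ for all $x,y$. Let $f:\mathcal W\to\mathbb R$ and a map $x\mapsto\bar x$ satisfy $\|f(x,\cdot)-f(x',\cdot)\|_*\ge\lambda>0$ whenever $\bar x\ne\bar x'$. Let $M$ be a function of $X^n$, and suppose that some $T=T(M,Y^n)$ satisfies*
$$\mathbb E\Big(\sum_if(X_i,Y_i)-T\Big)^2\le n\gamma,\qquad\gamma>0.$$
*If $t=2\sqrt{\gamma/(p\lambda^2)}\le1/2$, then, with $h$ the binary entropy function,*
$$H(\bar X^n|M,Y^n)\le n\big(h(t)+2t\log|\mathcal X|\big).$$

*Proof:* Let $\xi=\sum_if(X_i,Y_i)-T$ and $\xi_i=\mathbb E[\xi|X^n,Y^i]$. Define
$$\phi_i(y)=\sum_{y_{i+1}^n}T(M,Y^{i-1},y,y_{i+1}^n)\prod_{k>i}P(y_k|X_k).$$
The function $\phi_i$ is determined by $(M,Y^{i-1},X_{i+1}^n)$. Given $(X^n,Y^{i-1})$, the variable $\xi_i$ equals $f(X_i,Y_i)-\phi_i(Y_i)$ plus a constant. Martingale increments are orthogonal, so
$$n\gamma\ge\sum_i\mathbb E(\xi_i-\xi_{i-1})^2\ge p\sum_i\mathbb E\|f(X_i,\cdot)-\phi_i\|_*^2. \tag{12}$$

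For $G\subset\{1,\dots,n\}$ and $i\notin G$, let $\varepsilon(i,G)$ be the least error probability in guessing $\bar X_i$ from $(M,Y^n,X_G)$. For $G=\{i+1,\dots,n\}$, one can guess $\bar x$ for an $x$ that minimizes $\|f(x,\cdot)-\phi_i\|_*$. An error forces $\|f(X_i,\cdot)-\phi_i\|_*\ge\lambda/2$. By (12) and Markov's inequality,
$$\sum_i\varepsilon(i,\{i+1,\dots,n\})\le nt^2 .$$

The same argument applies to every ordering of the coordinates. Averaging over orderings gives $\sum_{k=0}^{n-1}\varepsilon_k\le nt^2$, where $\varepsilon_k$ is the average of $\varepsilon(i,G)$ over $|G|=k$ and $i\notin G$. Hence $\varepsilon_k\le t$ for some $k\le tn$. So there is a set $G$ with $|G|\le tn$ for which the average of $\varepsilon(i,G)$ over $i\notin G$ is at most $t$. By Fano's inequality and the concavity of $h$,
$$H(\bar X^n|M,Y^n)\le H(X_G)+\sum_{i\notin G}H(\bar X_i|M,Y^n,X_G)\le n\big(h(t)+2t\log|\mathcal X|\big).\quad\square$$

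*Proof of Theorem 3:* Consider a scheme that is efficient near $\theta$, and keep the classes $\bar x$ fixed at those of $\theta$. By avoiding finitely many proper subspaces, choose $v\neq0$ such that $v^T(s_\theta(x,\cdot)-s_\theta(x',\cdot))$ is nonconstant whenever $\bar x\ne\bar x'$. On a small neighborhood $U$ of $\theta$, the PMFs $P_{\theta'}$ and the functions $f=v^Ts_{\theta'}$ satisfy the conditions of Lemma 2 with common constants $p$ and $\lambda$.

Fix $\eta>0$. A function of $(M_1,M_2)$ is a function of $(M_1,Y^n)$. Lemmas 1 and 2, with $\gamma$ small enough, therefore give infinitely many $n$ and points $\theta_n\in U$ with $H_{\theta_n}(\bar X^n|M_1,Y^n)\le n\eta$. For these $n$,
$$\log\|g_1\|\ge I_{\theta_n}(\bar X^n;M_1|Y^n)\ge n\big(H_{\theta_n}(\bar X|Y)-\eta\big).$$
Letting $\eta\to0$ and shrinking $U$ gives $R_X\ge H_\theta(\bar X|Y)$. The bound on $R_Y$ is symmetric. In the separating case, Theorem 2 gives the reverse inclusion, because its strict inequalities persist near $\theta$. $\square$

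## IV. Extensions

### A. More Than Two Terminals

Now let $W=(X_1,\dots,X_L)$, where the subscript indexes terminals. Terminal $i$ sends $M_i$ at rate $R_i$, and the definitions of Section II carry over. For $S\subseteq[L]=\{1,\dots,L\}$, write $X_S=(X_i)_{i\in S}$, $M_S=(M_i)_{i\in S}$ and $R_S=\sum_{i\in S}R_i$. Consider the region
$$R_S\ge H_\theta(X_S|X_{S^c})\quad\text{for all }\emptyset\ne S\subsetneq[L]. \tag{13}$$
This is the Slepian–Wolf region without the constraint for $S=[L]$.

Each split $(X_S,X_{S^c})$ defines an equivalence on the values $x_S$, as in Section III-C. Call the family *connected at $\theta$* if every nonempty proper $S$ contains a terminal $i(S)$ whose letter is determined by the class of $x_S$. For $L=2$ this is the separating condition, and it again holds for generic scores. It also holds for the Ising model on any connected graph with one unknown coupling per edge. Indeed, every split is crossed by some edge $ij$, whose score component is $x_ix_j$ minus a constant.

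**Theorem 4.** *For every regular family, $\mathcal R(\theta)$ contains the region (13). If $P_\theta$ is positive and the family is connected at $\theta$, the two regions are equal.*

*Proof:* For the inclusion, we may assume that every inequality in (13) holds with slack at least $\sigma>0$. Put
$$r_0=H_\theta(W)-R_{[L]},\quad r=(r_0+\sigma)^+,\quad \ell=\Big\lfloor\frac{\log n}{2r+2}\Big\rfloor,\quad m=\lceil2^{\ell r}\rceil .$$
Use frames and uncoded samples as in Theorem 1.

A *pattern* is a family of $k\ge0$ disjoint nonempty proper subsets $S_1,\dots,S_k$ of $[L]$. Let $S_0$ be the set of remaining terminals. If $r=0$, so that $m=1$, we allow only $k\le1$. For a pattern and a PMF $Q$, define
$$\Gamma(Q)=H_Q(W)-\sum_{t=1}^kH_Q(X_{S_t})-R_{S_0}+(k-1)r .$$
For nonempty proper $S$, the slack in (13) for $S^c$ gives $H_\theta(X_S)\ge r_0+R_S+\sigma$. Hence
$$\Gamma(P_\theta)\le(k-1)(r-r_0)-k\sigma\le-\sigma .$$
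The last step is an equality if $r=r_0+\sigma$. Otherwise it follows from $r=0$, $r_0<-\sigma$ and $k\le1$. Choose an open neighborhood $\mathcal N$ of $P_\theta$ in the simplex on which $\Gamma\le-\sigma/2$ for all patterns.

**Random Code Generation:** Let $K_i=\lceil m2^{\ell R_i}\rceil$. Choose independent, uniformly random functions $\chi_i:\mathcal X_i^\ell\to\{1,\dots,K_i\}$.

**Encoding:** Terminal $i$ labels a block $\mathbf x_i$ by $\chi_i(\mathbf x_i)$ and sends the multiset of labels in each frame. By (5), the cost per sample is at most $R_i+O(1/\ell)$.

**Decoding:** A candidate consists of one item from each terminal and a content $\mathbf w=(\mathbf x_1,\dots,\mathbf x_L)$, such that $\pi_{\mathbf w}\in\mathcal N$ and the $i$th item has label $\chi_i(\mathbf x_i)$ for every $i$. The decoder computes (7) and then (10). The variance analysis in Theorem 1 applies unchanged, so (8) and (9) hold.

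**Error Probability Analysis:** To obtain one code for all $P\in\mathcal N$, first draw the blocks independently from $\nu$, the uniform mixture of $Q^\ell$ over all types $Q$. By (3), its marginals satisfy $\nu(\mathbf x_S)\le2^{-\ell H(\mathbf x_S)}$, and $P^\ell\le(\ell+1)^q\nu$ for every $P$.

Consider a false candidate with content $\mathbf w$ whose $i$th item comes from block $j_i$. Let $S_0$ contain the terminals $i$ for which $\mathbf x_i$ differs from terminal $i$'s actual block $j_i$. Group the other terminals into sets $S_1,\dots,S_k$ according to the value of $j_i$. Since the candidate is false, no $S_t$ with $t\ge1$ equals $[L]$, so we obtain a pattern.

Fix the pattern and $\mathbf w$. We use three bounds.

- There are at most $m^{k+|S_0|}$ choices of $(j_1,\dots,j_L)$.
- The $k$ distinct blocks take the prescribed values with probability at most $\prod_{t=1}^k2^{-\ell H(\mathbf x_{S_t})}$.
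- Given the blocks, the label collisions in $S_0$ have probability $\prod_{i\in S_0}K_i^{-1}\le m^{-|S_0|}2^{-\ell R_{S_0}}$.

Since $m^{k-1}\le2^L2^{\ell(k-1)r}$, the product of these bounds is at most
$$m\,2^L\,2^{\ell\Gamma(\pi_{\mathbf w})}\,2^{-\ell H(\mathbf w)}.$$
Summing over patterns and contents shows that the expected number of false candidates is $O(m\ell^q2^{-\ell\sigma/2})$. Fix functions $\chi_i$ for which this bound holds.

Each candidate involves at most $L$ blocks. Replacing $\nu$ by $P^\ell$ therefore multiplies the bound by at most $(\ell+1)^{qL}$. For $P\in\mathcal N$, a block lacks a true candidate only if its type leaves $\mathcal N$. Thus $\beta$ is exponentially small in $\ell$, and (9) gives (4). By Theorem 2, the scheme is efficient at every $\theta'$ with $P_{\theta'}\in\mathcal N$.

**Converse:** In the proof of Theorem 3, choose one direction $v$ and one neighborhood $U$ that serve all splits. For any $\eta>0$, Lemmas 1 and 2 give infinitely many $n$ and points $\theta_n\in U$ such that
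$$H_{\theta_n}\big(X_{i(S)}^n\,\big|\,M_S,X_{S^c}^n\big)\le n\eta$$
for all nonempty proper $S$ simultaneously. Apply this to $S$, then to $S\setminus\{i(S)\}$, and so on. The chain rule gives $H_{\theta_n}(X_S^n|M_S,X_{S^c}^n)\le Ln\eta$. Consequently,
$$\sum_{i\in S}\log\|g_i\|\ge n\big(H_{\theta_n}(X_S|X_{S^c})-L\eta\big).$$
Letting $\eta\to0$ and shrinking $U$ proves (13). $\square$

The region (13) is the communication-for-omniscience region of Csiszár and Narayan [13]. They proved that $H(W)$ minus its minimum sum rate is the secret key capacity of the $L$ terminals. For positive connected families, efficient estimation therefore saves exactly this capacity over full recovery. Unlike the encoders of Theorem 1, those of Theorem 4 are designed for a neighborhood of $\theta$.

### B. Families That Are Not Separating

We return to two terminals. Write $x\approx x'$ if the two letters are equivalent at every $\theta\in\Theta$. Let $\tilde x$ be the class of $x$ under this relation, and define $\tilde y$ in the same way.

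**Theorem 5.** *Let $\Theta$ be a connected set, and let $P_\theta$ be positive and real analytic in $\theta$. Then*
$$\{R_X\ge H_\theta(\tilde X|\tilde Y),\,R_Y\ge H_\theta(\tilde Y|\tilde X)\}\subseteq\mathcal R(\theta)\subseteq\{R_X\ge H_\theta(\tilde X|Y),\,R_Y\ge H_\theta(\tilde Y|X)\}.$$
*If the family contains a product PMF, the three sets coincide for every $\theta$.*

*Proof:* By analyticity, equivalence at $\theta'$ coincides with $\approx$ on both alphabets for a dense set of $\theta'$. Applying Theorem 3 at such points and letting $\theta'\to\theta$ gives the outer bound.

For the inner bound, the terminals apply Theorem 1 to $(\tilde X,\tilde Y)$ and also send their marginal types, using $O(\log n)$ extra bits. Define the linear map $\Lambda Q=(Q_X,Q_Y,Q_{\tilde X\tilde Y})$. At rates strictly inside the inner bound, the decoder obtains $\hat\Lambda$ with $n\mathbb E\|\hat\Lambda-\Lambda\pi\|^2\to0$ near $\theta$.

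Let $x^*$ and $y^*$ be fixed representatives of $\tilde x$ and $\tilde y$. Then
$$s_\tau(x,y)=[s_\tau(x,y)-s_\tau(x^*,y)]+[s_\tau(x^*,y)-s_\tau(x^*,y^*)]+s_\tau(x^*,y^*).$$
The three terms depend only on $x$, on $y$ and on $(\tilde x,\tilde y)$, respectively. Hence $\sum_wQs_\tau=G_\tau\Lambda Q$ for a matrix $G_\tau$ that is smooth in $\tau$.

Since $J(\tau)=G_\tau\,\partial_\tau(\Lambda P_\tau)$ is nonsingular, the map $\tau\mapsto\Lambda P_\tau$ has an injective derivative and is bi-Lipschitz on a small ball around $\theta$. The estimator and the proof of Theorem 2 now apply on this ball, with $\hat\Lambda$, $\Lambda P_\tau$, $\Lambda\pi$ and $G_\tau\hat\Lambda$ in place of $\hat P$, $P_\tau$, $\pi$ and $\sum_w\hat Ps_\tau$.

Finally, if $x\approx x'$, the logarithm of
$$\frac{P_\theta(x,y)P_\theta(x',y')}{P_\theta(x',y)P_\theta(x,y')}$$
has zero gradient on $\Theta$ for all $y,y'$. If the family contains a product PMF, this ratio is identically 1. Then $P_\theta(y|x)=P_\theta(y|x')$, so $H_\theta(\tilde Y|X)=H_\theta(\tilde Y|\tilde X)$. The other equality is symmetric. $\square$

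For the families in Theorem 5, this answers the title question of [1] completely. The region $\mathcal R(\theta)$ equals the Slepian–Wolf region if and only if $X$ and $Y$ are independent under $P_\theta$ and all classes of $\approx$ are single letters. The dependent case follows from Theorem 2, and the independent case from Theorem 5.

## V. Numerical Results

Let $X$ be Bernoulli$(0.1)$, and let $Y$ be the output of a binary symmetric channel with input $X$ and unknown crossover probability $\theta$. The score is a nonconstant function of $x\oplus y$, so the family is separating. The table evaluates three asymptotic sum rates that give the centralized performance, in bits per sample.

| $\theta$ | Slepian–Wolf | Modulo-sum scheme of [1] | Theorem 2 |
|---|---|---|---|
| 0.05 | 0.755 | 0.573 | 0.458 |
| 0.10 | 0.938 | 0.938 | 0.727 |
| 0.20 | 1.191 | 1.444 | 1.086 |

The modulo-sum scheme uses $2h(\theta)$ bits and gains nothing in the last two rows. Our scheme saves $I_\theta(X;Y)$ bits over Slepian–Wolf coding in every row. By Theorem 3, no scheme saves more.

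## VI. Conclusion

The Slepian–Wolf constraint on the total rate can always be removed when the goal is efficient estimation. This holds for every regular finite-alphabet family and any number of terminals. For positive families with a generic score, the remaining constraints are exact.

The results are asymptotic, and convergence may be slow because the blocks have logarithmic length. We have not determined the exact region for PMFs with zeros, or for degenerate scores outside the cases of Theorem 5.
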